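\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Affine Invariant Acceleration in Polynomial Time]{The Affine Invariant Accelerated Rate is Attainable in Polynomial Time on All Explicit Polytopes if and only if BPP = PSPACE}
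\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a suitable prox function, the accelerated gradient method minimizes a convex function that is $1$-smooth in the gauge of a symmetric convex body $Q$ to precision $O(\Delta_Q/T^2)$ in $T$ gradient calls, where $\Delta_Q$ is an affine invariant regularity constant. We determine the computational cost of this rate on explicit polytopes, meaning symmetric polytopes with a polynomial time linear optimization routine. For every $\gamma>0$, we construct explicit polytopes of dimension polynomial in $T$, with $\Delta_Q\leq T^\gamma$, on which no randomized polynomial time method reaches precision $1/(16T)$ using $T$ gradient calls at feasible points, unless $\BPP=\PSPACE$. Conversely, if $\BPP=\PSPACE$, precision $8\Delta_Q/T^2$ is attainable in randomized polynomial time on all explicit polytopes. We also show that distinguishing $\Delta_Q\leq T^\gamma$ from $\Delta_Q\geq T/3$ is $\PSPACE$-hard for every $\gamma\in(0,1)$.
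\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}
We study how much computation it takes to run an accelerated first-order method in the geometry of its feasible set. The problem is
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
where $Q\subset\reals^n$ is a known, centrally symmetric convex body and $f$ is a convex function, accessed through a first-order oracle, whose gradient is $1$-Lipschitz with respect to the Minkowski gauge of $Q$. \citet{DGJ18} showed that the algorithm of \citet{Nest83}, with a well chosen prox function, has error at most
\begin{equation}\label{eq:rate}
\frac{4\Delta_Q}{T^2}
\end{equation}
after $T$ iterations, where $\Delta_Q$ is the regularity constant of the dual norm in the sense of \citet{JN08}. This bound is affine invariant. So is the bound $8/(T+2)$ of the Frank-Wolfe method \citep{Jagg13}, which is much weaker when $\Delta_Q\ll T$.

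The two methods differ in what they ask of the user. Frank-Wolfe only needs to optimize linear functions over $Q$. The prox behind~\eqref{eq:rate} is defined by an optimization problem over all smooth norms, and \citet{DGJ18} close their paper by observing that they can construct it only in special cases such as $\ell_p$ balls. This raises a basic question. If linear optimization over $Q$ takes polynomial time, can some polynomial time method attain~\eqref{eq:rate}?

Known results leave this open. The lower bounds of \citet{GN15} count gradient calls only, and those of \citet{Jagg13} and \citet{Lan13} count linear optimization steps. \citet{SST11} show that a nearly optimal prox for online learning always exists, and \citet{GSJ24} compute one in time exponential in $n$. The latter also prove that it is hard to check whether a given function is strongly convex. This does not prevent a good prox from being found, or a fast method from doing without one. Indeed, \citet{MBGM26} recently obtained nearly optimal rates in polynomial time on $\ell_p$ balls with $\ell_q$ smoothness, using a level method. In learning theory, computational obstructions to optimal online guarantees are known under cryptographic assumptions \citep{Blum94} and in oracle models \citep{HK16}, and exact mistake bounds of succinct classes are $\PSPACE$-complete to compute \citep{Scha00}. These results concern discrete hypothesis classes rather than tractable convex sets.

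We show that the question is equivalent to a collapse of complexity classes. Section~\ref{s:model} fixes the model, in which $Q$ is a polytope with a polynomial time linear optimization routine, methods are randomized, and all queries lie in $Q$. For each $\gamma>0$, we construct one sequence of such polytopes $Q_T$, of dimension polynomial in $T$, on which~\eqref{eq:rate} is at most $4T^{\gamma-2}$, but on which a polynomial time method with error $1/(16T)$ would imply $\BPP=\PSPACE$ (Theorem~\ref{th:lower}). Barring this collapse, Frank-Wolfe is thus optimal on $Q_T$ at horizon $T$, up to a factor $128$, among all polynomial time methods. The set is completely known to the method. Unless $\PSPACE\subseteq\Ppoly$, the lower bound even survives unlimited preprocessing of $Q_T$ into a polynomial amount of advice, so a good prox is hard to use as well as hard to find.

The complexity assumption cannot be weakened, since $\BPP=\PSPACE$ yields a polynomial time method with error $8\Delta_Q/T^2$ on every such sequence (Theorem~\ref{th:upper}). The construction also shows that even a crude estimate of $\Delta_Q$ is $\PSPACE$-hard to compute (Theorem~\ref{th:gap}).

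The lower bound has two parts. In Section~\ref{s:polytopes}, we turn any tree of words with a polynomial time membership test into a tractable polytope. This polytope is regular when the branches of the tree can be predicted with few mistakes, at any computational cost, while beating Frank-Wolfe on it requires actually predicting a branch. In Section~\ref{s:trees}, we build a tree where few mistakes suffice but prediction requires the full power of polynomial space. Section~\ref{s:bounds} combines the two.

\section{Polynomial Time Methods}\label{s:model}
We write $\|\cdot\|$ for the gauge of $Q$ and $\|g\|_*=\max_{x\in Q}\ip{g}{x}$ for its dual norm. We begin with the regularity constant and the result that motivates it.

\begin{definition}\label{def:reg}
$\Delta_Q$ is the infimum of $\mu R^2$ over all $\mu,R\geq1$ for which there is a norm $\pi$ with $\|\cdot\|_*\leq\pi\leq R\|\cdot\|_*$, such that the gradient of $\pi^2/2$ is $\mu$-Lipschitz with respect to $\pi$.
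\end{definition}

\begin{theorem}\label{th:dgj}{\bf\citep[Prop.\,3.9 and its proof]{DGJ18}.}
There is a function $\Psi:Q\to[0,\Delta_Q/2]$ which is $1$-strongly convex with respect to $\|\cdot\|$. The accelerated method with prox $\Psi$ satisfies~\eqref{eq:rate}.
\end{theorem}

All objects below are indexed by the number $T$ of gradient calls, given in unary, and all statements are meant for large enough $T$.

\begin{definition}\label{def:explicit}
A sequence of full-dimensional polytopes $Q_T=-Q_T\subset\reals^{n}$ is \emph{explicit} if $n=n(T)$ and the bit length of the vertices are at most $\poly(T)$, and a deterministic polynomial time algorithm computes $n(T)$ and, given $T$ and a rational $g$, a maximizer of $\ip{g}{x}$ over $Q_T$.
\end{definition}

On explicit polytopes, membership, separation and the gauge can also be computed exactly in polynomial time \citep[Chap.\,6]{GLS88}.

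Let $\mathcal{F}(Q)$ be the class of differentiable convex functions on $Q$ such that
\[
\|\nabla f(x)-\nabla f(y)\|_*\leq\|x-y\|,\quad x,y\in Q,
\]
with $|f(0)|\leq2^T$ and $\|\nabla f(0)\|_*\leq 2^T$. These last two conditions only serve to bound bit lengths. An \emph{oracle} for $f$ receives a rational $x\in Q$ and an integer $s$ in unary. It returns $f(x)$ and the coordinates of $\nabla f(x)$, each rounded up or down to a multiple of $2^{-s}$.

\begin{definition}\label{def:method}
A \emph{polynomial method} for $(Q_T)$ is a randomized algorithm which, on input $T$, runs in time $\poly(T)$, makes at most $T$ oracle calls and outputs $\hat x\in Q_T$. It has \emph{error} $\varepsilon(T)$ if, for all large $T$, all $f\in\mathcal{F}(Q_T)$ and all oracles for $f$, we have $f(\hat x)-\min_{Q_T}f\leq\varepsilon(T)$ with probability at least $2/3$.
\end{definition}

A method may be designed for one particular sequence $(Q_T)$, and there is no span or invariance assumption on its iterates. A method \emph{with advice} also receives an arbitrary string of length $\poly(T)$ depending only on~$T$.

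\section{Polytopes Built from Trees}\label{s:polytopes}
A \emph{word} is a sequence of at most $N$ symbols from the alphabet $\{0,1\}^\ell$. We write $|v|$ for the number of symbols in $v$, and $u\preceq v$ (or $u\prec v$) when $u$ is a prefix (or a proper prefix) of $v$.

\begin{definition}\label{def:tree}
A \emph{tree} $\Tree$ is a nonempty set of words closed under taking prefixes. A \emph{predictor} is any map from words to symbols. It makes a \emph{mistake} at a position of $v$ if the symbol there differs from its value on the preceding prefix. The tree is \emph{$S$-predictable} if some predictor makes at most $S$ mistakes on every $v\in\Tree$. A sequence $(\Tree_T)$ is \emph{explicit} if $N\geq4T$ and $\ell$ are at most $\poly(T)$, and $N$, $\ell$ and membership in $\Tree_T$ can be computed in time $\poly(T)$.
\end{definition}

The predictor need not be efficient. In this section we fix an explicit sequence of trees and drop the index~$T$.

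\subsection{Encoding the Words}
Let $\theta=(N\ell)^{-3}$, let $q$ be the least power of $4$ with $q\geq256N\ell/\theta^6$, and index the coordinates of $\reals^n$, $n=q^2$, by $\F_q\times\F_q$. To a nonempty word $v$ we attach the monic polynomial of degree $|v|\ell$ over $\F_q$ whose other coefficients are the bits of $v$. We let $c_v\in\reals^n$ be $q^{-1/2}$ times the indicator vector of its graph, as in \citep{DeVo07}. Two such graphs share at most $N\ell$ points, so
\begin{equation}\label{eq:orth}
\|c_v\|_2=1\quad\mbox{and}\quad 0\leq\ip{c_u}{c_v}\leq\theta^6/256\quad\mbox{for }u\neq v.
\end{equation}
There are exponentially many of these vectors, but list decoding finds all those that correlate with a given direction.

\begin{theorem}\label{th:sudan}{\bf\citep{Suda97,GS99}.}
Given $M$ distinct points of $\F_q\times\F_q$ and $1\leq k<q$, the polynomials of degree at most $k$ whose graph contains more than $2\sqrt{kM}$ of these points can be listed in deterministic time $\poly(q)$.
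\end{theorem}

\begin{lemma}\label{lem:list}
For $g\in\reals^n$, let $H(g)$ be the set of nonempty words $v$ with $|\ip{g}{c_v}|>\theta\|g\|_2$. Then $|H(g)|\leq2/\theta^2$, and $H(g)$ can be computed in polynomial time when $g$ is rational.
\end{lemma}
\begin{proof}
We can assume $\|g\|_2=1$ and $m=|H(g)|\geq1$. With suitable signs, \eqref{eq:orth} gives
\[
m^2\theta^2\leq\Big\|\sum_{v\in H(g)}\pm c_v\Big\|_2^2\leq m+m^2\theta^2/2,
\]
hence $m\leq2/\theta^2$. Let $Z$ be the set of coordinates where $|g_i|\geq\theta/(2\sqrt q)$, so $|Z|\leq4q/\theta^2$. The other coordinates contribute at most $\theta/2$ to $|\ip{g}{c_v}|$. By Cauchy-Schwarz, the graph of each $v\in H(g)$ thus contains more than $\theta^2q/4$ points of $Z$. Our choice of $q$ ensures $\theta^2q/4\geq2\sqrt{N\ell|Z|}$, so Theorem~\ref{th:sudan} lists a superset of $H(g)$, which we then filter. All comparisons are rational after squaring.
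\end{proof}

\subsection{Defining the Norm}
To obtain a polytope we use a polyhedral substitute for the Euclidean norm. Let $W$ be the convex hull of all signed permutations of the vector $(2/\lceil\sqrt i\rceil)_{i\leq n}$. Its support function is $[g]=2\sum_ig^\downarrow_i/\lceil\sqrt i\rceil$, where $g^\downarrow$ is the decreasing rearrangement of $(|g_i|)$, and
\begin{equation}\label{eq:lorentz}
\|g\|_2\leq[g]\leq2\sqrt{1+\ln n}\,\|g\|_2,\qquad[c_v]\leq4.
\end{equation}
The first inequality follows from $\|g\|_2\leq\sum_ig_i^\downarrow(\sqrt i-\sqrt{i-1})$, the second from Cauchy-Schwarz, and the third from $\sum_{i\leq q}i^{-1/2}\leq2\sqrt q$. We set $x_v=\sum_{\emptyset\neq u\preceq v}c_u$, with $x_\emptyset=0$, and define
\begin{equation}\label{eq:Q}
Q\triangleq\mathop{\rm conv}\bigcup_{v\in\Tree}\big(\{x_v,-x_v\}+(2N-|v|)\,\theta\,W\big),
\end{equation}
so that
\begin{equation}\label{eq:dual}
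\|g\|_*=\max_{v\in\Tree}\Big(|\ip{g}{x_v}|+(2N-|v|)\,\theta\,[g]\Big).
\end{equation}
The copies of $W$ shrink with depth, which is what makes this maximum easy to compute.

\begin{lemma}\label{lem:explicit}
The polytopes in~\eqref{eq:Q} are explicit, and $\|x\|_2\leq2N$ on $Q$. Let $\eta=9N\theta$. For every nonempty word $u$ and every $x\in x_v+(2N-|v|)\theta W$,
\begin{equation}\label{eq:ind}
\big|\ip{c_u}{x}-\mathbf{1}_{u\preceq v}\big|\leq\eta.
\end{equation}
In particular $\|c_u\|_*\leq1+\eta$.
\end{lemma}
\begin{proof}
If $v\notin H(g)$ is nonempty, then $|\ip{g}{c_v}|\leq\theta[g]$, so deleting the last symbol of $v$ does not decrease its term in~\eqref{eq:dual}. The maximum is therefore attained at the empty word or in $H(g)\cap\Tree$. We list this set using Lemma~\ref{lem:list} and the membership test, and we maximize over $W$ by sorting. The vertices are rational, of polynomial bit length, because $\sqrt q$ is an integer.

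By~\eqref{eq:lorentz}, $\|x\|_2\leq N+4N\theta\sqrt{1+\ln n}\leq2N$ on $Q$, since $\ln n=O(\ln N\ell)$. In~\eqref{eq:ind}, the cross terms from~\eqref{eq:orth} contribute at most $N\theta$ and the point of $W$ at most $8N\theta$.
\end{proof}

\subsection{Bounding the Regularity Constant}
The predictor plays no role in the definition of $Q$. We now use it to build a smooth norm.

\begin{proposition}\label{prop:reg}
If $\Tree$ is $S$-predictable with $S\geq1$, then $\Delta_Q\leq CS^2\ln^3n$ for an absolute constant $C$.
\end{proposition}
\begin{proof}
Call \emph{segment} a sequence $\sigma$ of nonempty words of $\Tree$ in which each word is obtained from the previous one by appending the predicted symbol. Set $y_\sigma=\sum_{u\in\sigma}c_u$ and
\[
\nu(g)\triangleq\max\Big\{N\theta\|g\|_2,\ \max_\sigma|\ip{g}{y_\sigma}|\Big\}.
\]
Each $y_\sigma$ is a difference of two vectors $x_v$ with $v\in\Tree$. Cutting a word at the mistakes of the predictor writes each $x_v$ as a sum of at most $S+1$ vectors $y_\sigma$. Using~\eqref{eq:lorentz} and~\eqref{eq:dual}, we get
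\begin{equation}\label{eq:nu}
\nu(g)/2\leq\|g\|_*\leq\big(S+1+4\sqrt{1+\ln n}\big)\,\nu(g).
\end{equation}
Let $M=2N^2/\theta^2$ and $p=\lceil\ln M\rceil\geq3$, and consider the even, convex, $C^2$ function
\[
\Phi(g)\triangleq N^2\theta^2\|g\|_2^2+\sum_\sigma\big(|\ip{g}{y_\sigma}|-1\big)_+^p.
\]
Let $\pi$ be the gauge of $\{\Phi\leq1\}$. This set lies between $\{\nu\leq1\}$ and $\{\nu\leq2\}$, so $\pi\leq\nu\leq2\pi$.

Fix $g$ with $\Phi(g)=1$. A segment with a nonzero term in $\Phi(g)$ contains a word $u$ such that $|\ip{g}{c_u}|>1/N\geq\theta\|g\|_2$, that is, a word of $H(g)$. A segment is determined by its first word and its length, so each word lies in at most $N^2$ segments. By Lemma~\ref{lem:list}, at most $M$ terms are nonzero. These terms sum to at most one, so H\"older's inequality gives
\[
\nabla^2\Phi(g)[z,z]\leq\big(2+p^2M^{2/p}\big)\,\nu(z)^2\leq10p^2\nu(z)^2,\quad z\in\reals^n.
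\]
By convexity $\ip{\nabla\Phi(g)}{g}\geq\Phi(g)-\Phi(0)=1$, hence $\pi$ is $C^2$ away from zero. Differentiating the identity $\Phi((g+tz)/\pi(g+tz))=1$ twice at $t=0$ yields
\[
\nabla^2\pi(g)[z,z]=\frac{\nabla^2\Phi(g)[z',z']}{\ip{\nabla\Phi(g)}{g}},\quad\mbox{where }z'=z-\ip{\nabla\pi(g)}{z}\,g.
\]
Since $\nu(z')\leq2\pi(z')\leq4\pi(z)$, we obtain $\nabla^2(\pi^2/2)(g)[z,z]\leq(1+160p^2)\pi(z)^2$. By homogeneity this holds at every $g\neq0$, so $\pi^2/2$ has a $(1+160p^2)$-Lipschitz gradient with respect to $\pi$. The result follows from~\eqref{eq:nu} and $p=O(\ln n)$, after rescaling $\pi$.
\end{proof}

\subsection{Defining the Objective}
We next show that a method which beats Frank-Wolfe on $Q$ must produce a word that no gradient has revealed. The objective is the chain quadratic of \citet{Nest04}, with a flat zone as in \citep{WS16}.

\begin{proposition}\label{prop:guess}
Suppose a polynomial method has error $1/(16T)$ on the polytopes~\eqref{eq:Q}. There is a randomized polynomial time algorithm $\Guess$ such that, for all nonempty words $v_1\prec\cdots\prec v_{4T}$ in $\Tree$,
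\begin{equation}\label{eq:guess}
\sum_{t=1}^{T+1}\mathop{\bf Prob}\big[v_t\preceq\Guess(T,v_1,\ldots,v_{t-1})\big]\geq\frac{\theta^2}{6}.
\end{equation}
If the method uses advice, $\Guess$ uses the same advice.
\end{proposition}
\begin{proof}
Let $m=4T$ and $\xi_t(x)=\ip{c_{v_t}}{x}$ for $1\leq t\leq m$, with $\xi_0\equiv1$ and $\xi_{m+1}\equiv0$. Define
\begin{equation}\label{eq:f}
f(x)\triangleq\frac18\sum_{t=0}^m\big(|\xi_t(x)-\xi_{t+1}(x)|-2\eta\big)_+^2,
\end{equation}
and note that $\eta\leq9/N^2=O(T^{-2})$. Let $\Lambda$ be the linear part of the map $x\mapsto(\xi_t(x)-\xi_{t+1}(x))_{0\leq t\leq m}$. For any word $v$, the sequence $\mathbf{1}_{v_t\preceq v}$ is nonincreasing in $t$. At a vertex $x$ of $Q$, \eqref{eq:ind} thus shows that $\Lambda x$ is within $2\eta$, in each coordinate, of a vector with at most two nonzero entries, equal to $\pm1$. Hence $\|\Lambda x\|_2\leq\sqrt2+2\eta\sqrt{m+1}\leq2$ on $Q$, and $f\in\mathcal{F}(Q)$.

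At the average of $0,x_{v_1},\ldots,x_{v_m}$, each $\xi_t$ is within $\eta$ of $1-t/(m+1)$, so
\[
\min_Qf\leq\frac{1}{8(m+1)}\leq\frac1{32T}.
\]
Say that $x$ \emph{sees} $v_t$ if $|\xi_t(x)|>\eta$. If $x$ does not see $v_{T+1}$, Cauchy-Schwarz applied to the first $T+1$ terms of~\eqref{eq:f} gives
\[
f(x)\geq\frac{(1-(2T+3)\eta)^2}{8(T+1)}>\frac{3}{32T}.
\]
Every point with error at most $1/(16T)$ therefore sees $v_{T+1}$.

Run the method on $f$, with the oracle that rounds down. We can assume it makes exactly $T$ queries $x^1,\ldots,x^T$, and we call its output $x^{T+1}$. With probability at least $2/3$, there is a least $t\leq T+1$ such that $x^t$ sees some $v_j$ with $j\geq t$. For $r<t$, the terms of index at least $r$ in~\eqref{eq:f} then vanish at $x^r$, together with their gradients. The $r$-th answer is thus that of the sum of the terms of index $0,\ldots,r-1$, which only involves $v_1,\ldots,v_r$.

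On input $v_1,\ldots,v_{t-1}$, the algorithm $\Guess$ simulates the method within its time bound, answering the $r$-th query with this truncated sum. It stops at the $t$-th point $x$ and returns a random element of $H(x)$, each with probability at least $\theta^2/4$. It returns the empty word if any of this fails. On the coins for which $t$ is the least index above, the simulation is exact and $x=x^t$. Since $\eta>\theta\|x^t\|_2$, the word $v_j\succeq v_t$ belongs to $H(x)$. Summing over $t$ gives~\eqref{eq:guess}.
\end{proof}

\section{Predictable Trees \& Polynomial Space}\label{s:trees}
We now need a tree whose branches carry answers to $\PSPACE$-hard questions. A polynomial time membership test cannot be expected to reject all wrong answers. We will instead force a branch that contains a wrong answer to be almost completely predictable from then on.

\subsection{Self-Reducible Polynomials}
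We use a standard arithmetization of polynomial space, in the spirit of \citep{LFKN92,Sham92,TV07}, and include the argument to fix its form.

\begin{lemma}\label{lem:poly}
Fix a language in $\PSPACE$. For each $\kappa$ there are polynomials $P_0,\ldots,P_k$ over $\F_2$ in $3\kappa$ variables, with $k=\kappa(\kappa+1)$ and degrees at most $d=O(\kappa)$, such that $P_0$ has an arithmetic formula of polynomial size and
\begin{equation}\label{eq:down}
P_h(x)=P_{h-1}(B_hx)\circ_hP_{h-1}(B'_hx),\quad h=1,\ldots,k,
\end{equation}
where $\circ_h\in\{+,\times\}$ and $B_h,B_h'$ are affine maps over $\F_2$. Once $\kappa$ exceeds a fixed polynomial in the length of an input $I$, there is a Boolean point $s_I$ such that $P_k(s_I)=1$ if $I$ is in the language and $P_k(s_I)=0$ otherwise. The formula, maps, operations and $s_I$ are computable in time $\poly(\kappa)$.
\end{lemma}
\begin{proof}
Take a one-tape machine with a unique accepting configuration, whose halting configurations are their own successors. Encode configurations on $\kappa$ bits, so that each bit $\varphi_j(x)$ of the successor of $x$ depends on $O(1)$ bits of $x$. Let
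\[
R_0(x,y)=\prod_{j=1}^\kappa(1+y_j+\varphi_j(x)),\qquad R_{a+1}(x,y)=\sum_{z\in\{0,1\}^\kappa}R_a(x,z)R_a(z,y).
\]
On Boolean points, $R_a(x,y)=1$ exactly when $y$ is reached from $x$ after $2^a$ steps. The degrees in $x$ and in $y$ do not increase with $a$. Viewing all polynomials as functions of $(x,y,z)$, we pass from $R_a$ to $R_{a+1}$ by one product followed by $\kappa$ sums over a single bit, each of the form~\eqref{eq:down}. The last polynomial is $P_k=R_\kappa$, and $s_I$ consists of the initial configuration, the accepting one, and $z=0$.
\end{proof}

\subsection{Claims and Blocks}
Fix a constant integer $J\geq1$ and set
\[
b=\lceil(4T)^{1/J}\rceil,\qquad\kappa=\lfloor b^{1/(3J)}\rfloor,\qquad m_0=1,\qquad m_j=b\,(m_{j-1}+2k)(1+bd).
\]
Then $(k+1)^J\leq b$ and $m_J\leq\poly(T)$. Let $w_0,\ldots,w_J$ be the least integers of the form $2\cdot3^a$ with
\[
w_0\geq T\quad\mbox{and}\quad w_j\geq m_{j-1}(3\kappa+k+2)\,w_{j-1},
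\]
so $w_J\leq\poly(T)$. The quotient $\K_j=\F_2[X]/(X^{w_j}+X^{w_j/2}+1)$ is a field \citep[\S1.1]{vanL99}, and $X\mapsto X^{w_j/w_{j-1}}$ embeds $\K_{j-1}$ in $\K_j$. Let $\alpha_1,\alpha_2,\ldots$ enumerate $\K_0$ in lexicographic order.

Fix $i\in\{1,\ldots,k\}$. A \emph{claim} over $\K_j$ at a point $x\in\K_j^{3\kappa}$ is a pair $(x,a)$, where $a=(a_0,\ldots,a_i)\in\K_j^{i+1}$ and $a_0=P_0(x)$. It is \emph{true} if $a_h=P_h(x)$ for all $h\leq i$. The \emph{level} of a list of claims is the least $h$ such that $a_h\neq P_h(x)$ for one of them, or $i+1$ if they are all true. The level is always at least one.

A \emph{$0$-block} for a point $s\in\K_0^{3\kappa}$ is a single symbol holding a claim over $\K_0$ at $s$. For $1\leq j\leq J$, a \emph{$j$-block} for a list of $b^j$ points of $\K_0^{3\kappa}$ is a word made of $b$ rounds,
\[
\tau_1\,\omega_1\,\tau_2\,\omega_2\cdots\tau_b\,\omega_b,
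\]
where $\tau_r$ is a $(j-1)$-block for the $r$-th group of $b^{j-1}$ consecutive points, and $\omega_r$ is a single symbol holding a list of claims over $\K_j$. Let $\rho_r\in\K_j$ be the element whose bits spell out the claims of $\tau_r$. Starting from an empty list $\List_0$, the symbol $\omega_r$ must consist of the following two parts.
\begin{enumerate}
\item[(a)] This part is empty if $r=1$. Otherwise, let $x=\Gamma_{r-1}(\rho_r)$. For each $h=1,\ldots,i$, it contains claims $(B_hx,a)$ and $(B_h'x,a')$ such that
\begin{equation}\label{eq:check}
U_{r-1,h}(\rho_r)=a_{h-1}\circ_ha'_{h-1}.
\end{equation}
We obtain $\List_r$ by appending to $\List_{r-1}$ all claims in $\tau_r$ and in this part.
\item[(b)] Let $\Gamma_r$ be the polynomial curve of degree less than $|\List_r|$ whose values at $\alpha_1,\ldots,\alpha_{|\List_r|}$ are the points of the claims in $\List_r$, in order. This part contains claims at $\Gamma_r(\alpha_1),\ldots,\Gamma_r(\alpha_{d|\List_r|})$, the first $|\List_r|$ of which repeat $\List_r$. We let $U_{r,h}$ be the univariate polynomial of degree less than $d|\List_r|$ whose values at $\alpha_1,\ldots,\alpha_{d|\List_r|}$ are their entries $a_h$.
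\end{enumerate}
By induction, $|\List_r|\leq b(m_{j-1}+2k)$, so $d|\List_r|\leq m_j$ and a $j$-block holds at most $m_j$ claims. Our choice of $w_j$ then makes the encoding $\tau_r\mapsto\rho_r$ well defined and \emph{injective}.

Merging claims along a curve is classical in interactive proofs. Taking the challenge $\rho_r$ from the transcript recalls \citet{FS86} and the verifiable paths of \citet{CHKPRR19}, which rely on a cryptographic hash function. Here the challenge is an entire inner block, which is affordable because $J$ is constant, and no claim is ever dropped from the lists $\List_r$.

We now define $\Tree_T$. The first symbol of a word is a \emph{header} $(i,s_1,\ldots,s_{b^J})$, with $1\leq i\leq k$ and $s_t\in\K_0^{3\kappa}$. The remaining symbols form a \emph{partial} $J$-block for these data, meaning that they follow the format above and satisfy every condition on the symbols present, whether or not they can be completed. Symbols are padded with zeros to a common length $\ell$, and $N\geq b^J\geq4T$ is the length of a complete word. Each condition involves only the current and earlier symbols and can be checked in polynomial time, so $(\Tree_T)$ is explicit.

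\begin{lemma}\label{lem:honest}
For given $i$ and points $s_1,\ldots,s_{b^j}$, exactly one $j$-block has only true claims. We call it \emph{honest}. Its prefix ending with the $t$-th $0$-block depends only on $i$ and $s_1,\ldots,s_t$, and can be computed in polynomial time given access to the values of $P_0,\ldots,P_i$ on $\K_0^{3\kappa}$.
\end{lemma}
\begin{proof}
The point of each claim is either the next $s_t$ or a function of earlier claims, and a true claim is determined by its point. This gives uniqueness and the dependence on $s_1,\ldots,s_t$. When all claims are true, $U_{r,h}(X)=P_h(\Gamma_r(X))$, since both sides have degree less than $d|\List_r|$. Condition~\eqref{eq:check} then follows from~\eqref{eq:down}, which gives existence.

It remains to evaluate $P_h$ at a point $x\in\K_j^{3\kappa}$. Lift the coordinates of $x$ to a vector $\tilde x(X)$ of polynomials over $\F_2$ of degree less than $w_j$. The polynomial $P_h(\tilde x(X))$ has degree less than $dw_j\leq|\K_0|$. We interpolate it from $dw_j$ values over $\K_0$, then reduce it modulo the polynomial defining $\K_j$.
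\end{proof}

The next result is the reason for this construction.

\begin{proposition}\label{prop:predict}
The tree $\Tree_T$ is $S$-predictable with $S=O(T^{2/J}\ln T)$, where the constant depends only on $J$ and on the language.
\end{proposition}
\begin{proof}
We allow one mistake on the header, and build by induction a predictor making at most $S_j$ mistakes on every partial $j$-block, with $S_0=1$. At the start of round $r$, let $e$ be the level of $\List_{r-1}$. We define a set of \emph{candidates} for $\tau_r$, depending only on the symbols already read.
\begin{itemize}
\item If $e=i+1$, the only candidate is the honest $(j-1)$-block.
\item If $e\leq i$, the candidates are the $(j-1)$-blocks whose encoding is a root of
\[
U_{r-1,e}(X)-P_e(\Gamma_{r-1}(X)).
\]
This polynomial is nonzero, since part (b) of $\omega_{r-1}$ repeats a claim whose entry $a_e$ is wrong. Its degree is less than $m_j$.
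\end{itemize}
In both cases there are at most $m_j$ candidates, by injectivity of the encoding.

Suppose round $r$ is completed and $\tau_r$ is not a candidate. Then the level of $\List_r$ is less than $e$. In the first case, this is because $\tau_r$ contains a false claim. In the second case, $U_{r-1,e}(\rho_r)\neq P_e(x)$ for $x=\Gamma_{r-1}(\rho_r)$, so~\eqref{eq:down} and~\eqref{eq:check} show that some entry of index $e-1$ in part (a) is wrong. The level starts at $i+1$, never increases, and stays at least one. There are therefore at most $k$ such rounds.

Inside $\tau_r$, as long as some candidates agree with the symbols read, we predict the most common next symbol among them, as in the halving algorithm \citep{Litt88}. Each mistake removes at least half of them, so this phase makes at most $1+\log_2m_j$ mistakes. If no candidate is left, we switch to the predictor for $(j-1)$-blocks, applied to the part of $\tau_r$ read so far, and make at most $S_{j-1}$ further mistakes. A switch occurs in at most $k$ completed rounds and one incomplete round. Allowing one mistake on each $\omega_r$, we can take
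\[
S_j=b\,(2+\log_2m_j)+(k+1)S_{j-1}.
\]
Hence $S_J\leq2(k+1)^Jb\,(2+\log_2m_J)=O(b^2\ln T)$.
\end{proof}

\subsection{Correcting Errors}
The algorithm $\Guess$ only succeeds with inverse polynomial probability. For low degree polynomials this is enough. The \emph{agreement} of two functions is the fraction of points where they coincide.

\begin{theorem}\label{th:stv}{\bf\citep{STV01}.}
There are a constant $c$ and a randomized algorithm with the following property. Given oracle access to $G:\K^m\to\K$ over a finite field, a degree $d$ and $\delta>c\sqrt{d/|\K|}$, it outputs a list of randomized oracle machines such that, with high probability, each polynomial of degree at most $d$ having agreement at least $\delta$ with $G$ is computed on every input, with bounded error, by one of these machines with oracle $G$. The algorithm and the machines run in time $\poly(m,d,1/\delta,\log|\K|)$.
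\end{theorem}

\begin{lemma}\label{lem:correct}
Let $\delta\geq1/\poly(T)$. Suppose we can evaluate $P_i$ on $\K_0^{3\kappa}$, and sample circuits of size at most $Z$ whose expected agreement with $P_i$ is at least $2\delta$. Using $\poly(T,Z)$ evaluations, samples and other operations, we can then construct with probability $1-2^{-\Omega(T)}$ a circuit computing $P_i$ on all of $\K_0^{3\kappa}$. Its size is $\poly(T,Z)$, whatever the cost of evaluating and sampling.
\end{lemma}
\begin{proof}
Each sample has agreement at least $\delta$ with probability at least $\delta$. Draw $\lceil T/\delta\rceil$ samples and apply Theorem~\ref{th:stv} to each, as we may since $|\K_0|\geq2^T$. Turn every machine obtained into a circuit, by taking a majority of enough runs to reduce bounded error to $2^{-T}|\K_0|^{-3\kappa}$, and fixing the coins at random. With probability $1-2^{-\Omega(T)}$, one of these circuits equals $P_i$.

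Compare all circuits with $P_i$ at $3(d+1)T$ random points and keep one that passes. With probability $1-2^{-\Omega(T)}$, it is wrong on at most a fraction $1/(3(d+1))$ of the points. Interpolating its values at $d+1$ other points of a random line through $x$ then gives $P_i(x)$ with probability at least $2/3$, for every $x$ \citep{Lipt91}. We take majorities and fix the coins once more. The final circuit calls neither the evaluator nor the sampler.
\end{proof}

\section{Complexity of Affine Invariant Acceleration}\label{s:bounds}
\subsection{Upper Bounds}
We first check that polynomial space suffices. We replace the prox step by an optimal move in a finite game, and couple it with a gradient step as in \citep{AO17}.

\begin{theorem}\label{th:upper}
If $\BPP=\PSPACE$, every explicit sequence $(Q_T)$ has a polynomial method with error $8\Delta_{Q_T}/T^2$.
\end{theorem}
\begin{proof}
Let $Q=Q_T$ and $\beta=4^{-T}$. Both $Q$ and its polar lie between Euclidean balls of radii $2^{-\poly(T)}$ and $2^{\poly(T)}$. A dyadic grid with polynomially many bits per coordinate thus yields $\beta$-nets $\mathcal{Z}\subset Q$ and $\mathcal{G}\subset\{\|g\|_*\leq2T\}$, in the norms $\|\cdot\|$ and $\|\cdot\|_*$.

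Consider the game where, for $t=1,\ldots,T$, we pick $z_t\in\mathcal{Z}$, an opponent then picks $g_t\in\mathcal{G}$, and we finally pay
\[
\max_{u\in Q}\ \sum_{t=1}^T\Big(\ip{g_t}{z_t-u}-\frac14\|g_t\|_*^2\Big).
\]
Dual averaging with step $\lambda$ and a $1$-strongly convex prox of range $D$ has regret at most $D/\lambda+(\lambda/2)\sum_t\|g_t\|_*^2$ \citep{Nest09}. Taking $\lambda=1/2$ and $\Psi$ from Theorem~\ref{th:dgj}, then rounding the moves to $\mathcal{Z}$, shows that the value of this game is at most $\Delta_Q+1$. The payoff is computable in polynomial time, so optimal moves are computable in polynomial space.

Let $A_t=t(t+1)/2$ and $y_0=0$. At step $t$, compute an optimal move $z_t$, set $x_t=(A_{t-1}y_{t-1}+tz_t)/A_t$, and obtain from the oracle $\hat g$ with $\|\hat g-\nabla f(x_t)\|_*\leq\beta$. Then search for $(y_t,g_t)\in\mathcal{Z}\times\mathcal{G}$ such that $G=g_t/t$ satisfies
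\begin{equation}\label{eq:step}
\ip{\hat g}{y_t-u}+\frac12\|y_t-x_t\|^2\leq\ip{G}{x_t-u}-\frac12\|G\|_*^2+\frac1{T^3},\quad\mbox{for all }u\in Q.
\end{equation}
Such a pair exists. A minimizer $y$ of $\ip{\hat g}{y}+\|y-x_t\|^2/2$ over $Q$ comes with a subgradient $G$ of $\|\cdot\|^2/2$ at $x_t-y$ such that $\ip{\hat g-G}{u-y}\geq0$ on $Q$. We have $\ip{G}{x_t-y}=\|x_t-y\|^2=\|G\|_*^2\leq4$, so $(y,tG)$ satisfies~\eqref{eq:step} without its last term, and rounding costs $O(2^T\beta)$. Condition~\eqref{eq:step} can be tested in polynomial time, so the search takes polynomial space.

Smoothness, convexity and~\eqref{eq:step} give $f(y_t)\leq f(u)+\ip{G}{x_t-u}-\|G\|_*^2/2+2/T^3$ for all $u\in Q$. We add this inequality at $u=y_{t-1}$, with weight $A_{t-1}$, and at a minimizer $u=x^\star$, with weight $t$. Since $A_t\geq t^2/2$,
\[
A_t\big(f(y_t)-f(x^\star)\big)-A_{t-1}\big(f(y_{t-1})-f(x^\star)\big)\leq\ip{g_t}{z_t-x^\star}-\frac14\|g_t\|_*^2+\frac{2A_t}{T^3}.
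\]
Summing yields $A_T(f(y_T)-f(x^\star))\leq\Delta_Q+3\leq4\Delta_Q$. Each step computes polynomially many bits in polynomial space. If $\BPP=\PSPACE$, all these bits can be computed in randomized polynomial time, with total failure probability at most $1/3$.
\end{proof}

\subsection{Lower Bounds}
We can now prove our main result. The last step of its proof learns $P_1,\ldots,P_k$ one after the other, following the bootstrapping argument of \citet{IW01} and \citet{TV07}.

\begin{theorem}\label{th:lower}
For every $\gamma>0$ there is an explicit sequence $(Q_T)$, with $\Delta_{Q_T}\leq T^\gamma$ for all large $T$, such that the following holds. If a polynomial method has error $1/(16T)$ on $(Q_T)$, then $\BPP=\PSPACE$. If a polynomial method with advice does, then $\PSPACE\subseteq\Ppoly$.
\end{theorem}
\begin{proof}
Apply Section~\ref{s:trees} to a $\PSPACE$-complete language with $J>4/\gamma$, and define $Q_T$ by~\eqref{eq:Q}. This sequence is explicit by Lemma~\ref{lem:explicit}, and Propositions~\ref{prop:reg} and~\ref{prop:predict} give
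\[
\Delta_{Q_T}=O\big(T^{4/J}\ln^5T\big)\leq T^\gamma.
\]
Suppose a polynomial method has error $1/(16T)$, and let $\Guess$ be given by Proposition~\ref{prop:guess}. Given an input $I$, choose $T$ polynomial in its length such that $\kappa$ is large enough for Lemma~\ref{lem:poly}. We construct circuits $C_0,\ldots,C_k$ computing $P_0,\ldots,P_k$ on $\K_0^{3\kappa}$. The circuit $C_0$ comes from the formula for $P_0$.

Assume $C_0,\ldots,C_{i-1}$ are known. By~\eqref{eq:down} we can evaluate $P_0,\ldots,P_i$. For a header $(i,s_1,\ldots,s_{b^J})$, let $v_t$ be this header followed by the honest $J$-block up to its $t$-th $0$-block. Then $v_1\prec\cdots\prec v_{4T}$ belong to $\Tree_T$, and any word extending $v_t$ displays $P_i(s_t)$ at a known position.

We sample a circuit as follows. Pick $t$ uniformly in $\{1,\ldots,T+1\}$, the points $s_r$ for $r\neq t$ uniformly in $\K_0^{3\kappa}$, and the coins of $\Guess$. Compute the honest block up to its $(t-1)$-th $0$-block, which by Lemma~\ref{lem:honest} \emph{does not depend on $s_t$}. All these data are hardwired. On input $s$, the circuit writes $s_t=s$ in the header, forms $v_1,\ldots,v_{t-1}$, runs $\Guess$, and returns the entry of the output at the position of $P_i(s_t)$. Averaging~\eqref{eq:guess} over headers shows that its expected agreement with $P_i$ is at least
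\[
\frac{\theta^2}{6(T+1)}\geq\frac1{\poly(T)}.
\]
This circuit contains values computed with $C_0,\ldots,C_{i-1}$, but no copy of these circuits. Its size is therefore bounded by a polynomial in $T$ that does not depend on $i$. The same holds for the circuit $C_i$ produced by Lemma~\ref{lem:correct}.

The $k$ stages thus take time $\poly(T)$ in total and all succeed with probability $1-2^{-\Omega(T)}$. Evaluating $C_k(s_I)$ decides $I$, so $\PSPACE\subseteq\BPP$, and the reverse inclusion always holds. If the method uses advice, the same construction shows that $P_k$ has circuits of polynomial size.
\end{proof}

\begin{corollary}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\item $\BPP=\PSPACE$.
\item Every explicit sequence has a polynomial method with error $8\Delta_{Q_T}/T^2$.
\item There are $a,c>0$ such that every explicit sequence has a polynomial method with error $O(\Delta_{Q_T}^a/T^{1+c})$.
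\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper} shows that (1) implies (2), which implies (3). To get (1) from (3), apply Theorem~\ref{th:lower} with $\gamma<c/a$.
\end{proof}

Under a stronger assumption, the regularity constant can be made polylogarithmic, hence close to that of the $\ell_1$ ball. The argument is in the spirit of \citep{Blum94}.

\begin{proposition}\label{prop:owf}
If an injective one-way function exists, there is an explicit sequence with $\Delta_{Q_T}=O(\ln^3T)$ on which no polynomial method has error $1/(16T)$.
\end{proposition}
\begin{proof}
Let $\phi$ be this function. Take the tree of words made of a header $(y_1,\ldots,y_{4T})$ followed by symbols $a_1,\ldots,a_t\in\{0,1\}^T$ with $\phi(a_r)=y_r$, for $0\leq t\leq4T$, together with the empty word. It is explicit, and $1$-predictable by injectivity, so Proposition~\ref{prop:reg} applies. Given $y=\phi(a)$ with $a$ uniform, pick $t\leq T+1$ at random, set $y_t=y$, and generate the other $y_r$ from uniform preimages. By Proposition~\ref{prop:guess}, a method with error $1/(16T)$ would recover $a$ with probability at least $\theta^2/(6(T+1))$.
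\end{proof}

\subsection{Computing the Regularity Constant}
A small change to the tree shows that the bound~\eqref{eq:rate} is itself hard to evaluate.

\begin{theorem}\label{th:gap}
Fix $\gamma\in(0,1)$ and a language in $\PSPACE$. To each input $I$ we can attach an integer $T$ and a symmetric polytope $Q_I$, such that $T$, the dimension and the bit length of the vertices are polynomial in $|I|$, linear optimization over $Q_I$ takes deterministic polynomial time given $I$, and, for long enough $I$,
\[
\Delta_{Q_I}\geq T/3\quad\mbox{if $I$ is in the language,}\qquad\Delta_{Q_I}\leq T^\gamma\quad\mbox{otherwise.}
\]
\end{theorem}
\begin{proof}
Choose $J$ and $T$ as in the proof of Theorem~\ref{th:lower}. Allow only the header with $i=k$ and all $s_t=s_I$. Require $a_k=1$ in each $0$-block, and add to each $0$-block a free bit. These bits are included in the encodings $\rho_r$, for which $w_j$ leaves room. Define $Q_I$ from this tree by~\eqref{eq:Q}. Membership in the tree takes polynomial time given $I$, so the proof of Lemma~\ref{lem:explicit} applies.

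If $I$ is not in the language, every block contains a false claim. The proof of Proposition~\ref{prop:predict} goes through with an empty set of candidates when $e=i+1$, and Proposition~\ref{prop:reg} gives $\Delta_{Q_I}\leq T^\gamma$.

If $I$ is in the language, each choice of the $b^J\geq4T$ free bits determines a complete word $v$ with only true claims, as in Lemma~\ref{lem:honest}. Its prefix $u$ ending with the $t$-th $0$-block is determined by the first $t$ bits, and determines them. Draw the bits uniformly and let $z_t\in Q_I$ be the conditional expectation of $x_v$ given the first $t$ bits. By~\eqref{eq:ind},
\[
\ip{c_u}{z_t}\geq1-\eta\quad\mbox{and}\quad\ip{c_u}{z_{t-1}}\leq1/2+\eta,
\]
so $\|z_t-z_{t-1}\|\geq1/3$. Since $(z_t)$ is a martingale, the function in Theorem~\ref{th:dgj} satisfies $\mathop{\bf E}\Psi(z_t)\geq\mathop{\bf E}\Psi(z_{t-1})+1/18$. Hence $\Delta_{Q_I}/2\geq4T/18$, which gives the result.
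\end{proof}

\section{Conclusion}
The regularity constant $\Delta_Q$ bounds the number of gradients needed to solve~\eqref{eq:pb}, and the results above identify the computational price of this bound. Polynomial space always suffices to attain it on explicit polytopes, and on some of them, reaching even error $1/(16T)$ is as hard as polynomial space. Unless $\BPP=\PSPACE$, there is thus no efficient general recipe for an optimal prox, and no other algorithm can replace one. The difficulty lies in using few gradients and little time together, since the objectives in~\eqref{eq:f} are simple piecewise quadratics, which Frank-Wolfe minimizes to precision $O(1/T^2)$ if given $T^2$ gradients.

Our polytopes are described by an algorithm, and their dimension is a polynomial in $T$ whose degree grows as $\gamma$ decreases. We do not know whether the same hardness holds for sets given by linear or semidefinite programs of polynomial size. Our lower bounds also require $\Delta_Q$ to grow with $T$, like a small power in Theorem~\ref{th:lower} and polylogarithmically in Proposition~\ref{prop:owf}, and they do not cover sets whose regularity constant is bounded.

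\end{document}
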